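# A Short Proof of the Recovery Theorem for Convex–Concave Tensor Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor robust principal component analysis separates an observed tensor into a low-rank part and a sparse part. For the convex–concave singular value separation (CCSVS) model, Liu et al. (2024) state a recovery theorem: with high probability, no perturbation of size $\varepsilon$ improves the objective of the true pair by a prescribed amount $\delta$. Their argument relies on the dual certificates of convex robust PCA. We give a short proof that uses one explicit subgradient of the $l_1$-norm and one union bound. The printed statement needs a correction, because it normalizes the tensor nuclear norm by $1/n_3$ while its proof drops this factor. Without the factor, we prove the theorem in full, with no rank or incoherence assumption and with exponentially small failure probability. With the factor, the theorem is false in general, and we prove it under a condition on the weights that is sharp for equal slice weights. We also shorten the proof that the CCSVS iterates converge, and show that their limit need not be stationary.

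**Keywords** Tensor robust PCA · Tensor nuclear norm · Recovery guarantee · Subgradient · Convergence

## 1 Introduction

Principal component analysis (PCA) is sensitive to gross errors. Robust PCA (Candès et al., 2011) models these errors by a sparse matrix, and tensor robust PCA (Lu et al., 2020) carries the idea over to 3-way arrays. Liu et al. (2024) replace the tensor nuclear norm by a function $\mathrm{Sep}$ that rewards the leading singular values and penalizes the others. This gives the CCSVS model

$$\min_{\mathcal X,\mathcal E}\ \mathrm{Sep}(\mathcal X)+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal Y=\mathcal X+\mathcal E. \tag{1}$$

Their main guarantee is the Recovery Theorem (their Theorem 7). Its published treatment has three drawbacks. First, it needs a long reduction to a dual certificate. Second, the construction of that certificate is omitted, with a reference to the lengthy construction of Lu et al. (2020). Third, the final estimate loses a factor $n_3$, the number of frontal slices, and the printed statement is false as a result.

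Our contributions are the following.

- We prove the Recovery Theorem, for all nonzero weights, in the norm that its original proof uses. The argument needs no tangent space, golfing scheme, matrix concentration inequality or randomization of signs.
- The same argument proves the statement exactly as printed for a range of weights, which includes all weights when $n_3\le2$. We give counterexamples to the general printed statement and locate the threshold at which it fails.
- We prove the convergence assertion of their Theorem 6 in a few lines and disprove its stationarity assertion.

Sect. 2 reviews earlier work and Sect. 3 fixes notation. Sect. 4 proves two lemmas. Sect. 5 treats convergence and is not used afterwards. Sect. 6 deduces the recovery theorem from the two lemmas, and Sect. 7 discusses its meaning. The counterexamples are verified in the Appendix.

## 2 Related Works

(1) *RPCA and TRPCA:* Candès et al. (2011) prove exact recovery for the convex matrix model. They reduce fixed signs to random signs, and then build a certificate from the golfing scheme of Gross (2011) and a least-squares correction. Lu et al. (2020) extend this analysis to tensors.

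(2) *CCSVS:* Liu et al. (2024) split $\mathrm{Sep}$ into convex and concave parts and apply the certificate method to the convex part. We know of no other proof of their theorem.

(3) *Sparse random matrices:* Our probabilistic tools are classical. Comparing a fixed matrix with a rescaled random sample of its entries is standard in matrix completion (Candès & Recht, 2009). A net bound for sparse matrices with random signs appears in Wright et al. (2009, Lemma 4.8). Inequality (7) below is a crude form of the inequality of Kearns and Saul (1998). Our observation is that the sampling error of the *sign tensor* is itself an $l_1$-subgradient, and that this subgradient suffices for the theorem.

(4) *Other works:* Zheng et al. (2025) and Gong et al. (2026) study local optimality in other nonconvex robust PCA models. The latter also use centered support indicators and the freedom of an $l_1$-subgradient off the support, and they obtain their estimates by generic chaining. Our Sect. 5 adapts the two-multiplier argument of Lin et al. (2010), who already showed that rapidly growing penalties can prevent convergence to an optimum. Chan et al. (2017) use a similar summability argument.

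## 3 Preliminaries

### 3.1 Notations

Tensors are real and of size $n_1\times n_2\times n_3$ unless stated otherwise. Put

$$n=\max\{n_1,n_2\},\qquad N=n_1n_2n_3,\qquad \lambda=1/\sqrt{nn_3}.$$

The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise. If $\mathcal X$ has frontal slices $\mathcal X^{(l)}$, its Fourier slices are

$$\overline{\mathcal X}^{(k)}=\sum_{l=1}^{n_3}e^{-2\pi \mathrm i(k-1)(l-1)/n_3}\mathcal X^{(l)},\qquad k=1,\dots,n_3 .$$

The tubal rank $\mathrm{rank}_t(\mathcal X)$ is the largest rank of a Fourier slice. From the matrix spectral and nuclear norms we define

$$\|\mathcal X\|=\max_k\|\overline{\mathcal X}^{(k)}\|,\qquad \|\mathcal X\|_\Sigma=\sum_k\|\overline{\mathcal X}^{(k)}\|_*,\qquad \|\mathcal X\|_*=\frac1{n_3}\|\mathcal X\|_\Sigma .$$

### 3.2 The CCSVS Objective

Fix $1\le r<\min\{n_1,n_2\}$ and weights $\omega\ge0$, $\omega_1\ge\dots\ge\omega_r\ge0$ and $\vartheta_1,\dots,\vartheta_{n_3}\ge0$. With singular values in decreasing order,

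$$\mathrm{Sep}(\mathcal X)=\sum_{k=1}^{n_3}\vartheta_k\Big(\omega\sum_{j>r}\sigma_j(\overline{\mathcal X}^{(k)})-\sum_{j\le r}\omega_j\sigma_j(\overline{\mathcal X}^{(k)})\Big).$$

Write $\vartheta_{\max}=\max_k\vartheta_k$, $\omega_{\max}=\max\{\omega,\omega_1\}$ and $a=\vartheta_{\max}\omega_{\max}$. We assume $a>0$, since otherwise $\mathrm{Sep}$ vanishes identically.

### 3.3 Three Standard Facts

Parseval's identity and the duality between the matrix spectral and nuclear norms give

$$|\langle\mathcal Z,\mathcal H\rangle|=\frac1{n_3}\Big|\sum_k\langle\overline{\mathcal Z}^{(k)},\overline{\mathcal H}^{(k)}\rangle\Big|\le\|\mathcal Z\|\,\|\mathcal H\|_* . \tag{2}$$

For complex matrices of equal size, the inequality of Mirsky (1960) states that

$$\sum_j|\sigma_j(\mathbf A+\mathbf B)-\sigma_j(\mathbf A)|\le\|\mathbf B\|_* . \tag{3}$$

The unit sphere of $\mathbb C^d$ has a $\frac14$-net with at most $9^{2d}$ points (Vershynin, 2018, Corollary 4.2.13). If $\mathbf u$ and $\mathbf v$ range over such nets in $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$, then

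$$\|\mathbf A\|\le2\max_{\mathbf u,\mathbf v}\mathrm{Re}(\mathbf u^*\mathbf A\mathbf v). \tag{4}$$

Indeed, replacing a top singular pair by the nearest net points loses at most $\frac12\|\mathbf A\|$.

## 4 Methodology

### 4.1 Motivation

The proof rests on two observations. The first is that the tolerance $\delta$ in the Recovery Theorem is linear in $\varepsilon$, so a Lipschitz bound suffices for $\mathrm{Sep}$. The second is that an $l_1$-subgradient may take any values in $[-1,1]$ off the support. We choose these values so that every entry has mean zero, which makes the spectral norm small.

### 4.2 The Separation Term

Put $w(\mathcal X)=\omega_1$ if $\mathrm{rank}_t(\mathcal X)\le r$, and $w(\mathcal X)=\omega_{\max}$ otherwise.

**Lemma 1** *For all $\mathcal X$ and $\mathcal H$,*

$$\mathrm{Sep}(\mathcal X+\mathcal H)-\mathrm{Sep}(\mathcal X)\ge-\vartheta_{\max}\,w(\mathcal X)\,\|\mathcal H\|_\Sigma .$$

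*Proof* Every singular value in $\mathrm{Sep}$ has a coefficient of modulus at most $\vartheta_{\max}\omega_{\max}$. Apply (3) to each Fourier slice. If $\mathrm{rank}_t(\mathcal X)\le r$, the terms with $j>r$ vanish at $\mathcal X$ and cannot decrease, while the remaining coefficients have modulus at most $\vartheta_{\max}\omega_1$. □

### 4.3 The Sparse Term

We use the corruption model of Liu et al. A tensor $\mathcal M$ with entries $\pm1$ is fixed. The support $S$ of $\mathcal E_0$ is a uniformly random set of $m$ indices, and $\mathrm{sgn}(\mathcal E_0)=\mathcal M$ on $S$. The magnitudes are arbitrary.

**Definition 1 (Centered Subgradient)** For $p=m/N\le\frac12$, let

$$\mathcal Z_{ijl}=\begin{cases}\mathcal M_{ijl},&(i,j,l)\in S,\\[2pt] -\dfrac p{1-p}\,\mathcal M_{ijl},&(i,j,l)\notin S.\end{cases} \tag{5}$$

Since $\|\mathcal Z\|_\infty\le1$ and $\langle\mathcal Z,\mathcal E_0\rangle=\|\mathcal E_0\|_1$, inequality (2) gives, for every $\mathcal H$,

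$$\|\mathcal E_0-\mathcal H\|_1\ge\langle\mathcal Z,\mathcal E_0-\mathcal H\rangle\ge\|\mathcal E_0\|_1-\|\mathcal Z\|\,\|\mathcal H\|_* . \tag{6}$$

**Lemma 2** *For $\eta>0$, put $s=\eta^2/200$ and $c(\eta)=\min\{\frac12,se^{-1/s}\}$. If $m\le c(\eta)N$, then with probability at least $1-e^{-n}/n_3$,*

$$\lambda\|\mathcal Z\|\le\eta\kappa,\qquad\text{where }\ \kappa=\sqrt{1+(\log n_3)/n}.$$

*Proof* First let each index belong to $S$ independently with probability $p$. Each entry $z$ of (5) then satisfies $|z|\le1$, $\mathbb Ez=0$ and $\mathbb Ez^2=p/(1-p)\le2p$. Consequently,

$$\mathbb Ee^{tz}\le e^{st^2}\qquad\text{for all }t\in\mathbb R. \tag{7}$$

For $|t|\ge1/s$, this holds because $tz\le|t|\le st^2$. For $|t|\le1/s$, Taylor's formula gives $\mathbb Ee^{tz}\le1+pt^2e^{1/s}\le1+st^2$.

Fix $k$ and unit vectors $\mathbf u,\mathbf v$. The variable $g=\mathrm{Re}(\mathbf u^*\overline{\mathcal Z}^{(k)}\mathbf v)$ is a linear combination of the independent entries $\mathcal Z_{ijl}$. Its coefficients have modulus at most $|u_i||v_j|$, so their squares sum to at most $n_3$. Hence $\mathbb Ee^{tg}\le e^{sn_3t^2}$.

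Put $L=n+\log n_3$ and $\tau=\frac\eta2\sqrt{n_3L}$. Markov's inequality with $t=\tau/(2sn_3)$ gives

$$\mathbb P(g>\tau)\le e^{-\tau^2/(4sn_3)}\le e^{-12L}.$$

By (4) and a union bound, $\mathbb P(\|\mathcal Z\|>2\tau)\le n_39^{4n}e^{-12L}$.

The uniform model is obtained by conditioning on $\#S=m$. This event has probability at least $1/(N+1)$, because $m$ is a mode of the binomial distribution with parameters $N$ and $m/N$. Since $N+1\le e^{2n}n_3$ and $9^4\le e^9$, the failure probability in the uniform model is at most

$$(N+1)\,n_39^{4n}e^{-12L}\le n_3^2e^{11n}e^{-12L}\le e^{-L}=e^{-n}/n_3 .$$

Finally, $2\tau\lambda=\eta\kappa$. □

## 5 The Convergence Analysis

The algorithm analyzed by Liu et al. uses penalties $\mu_k=\mu_0\rho^k$ with $\mu_0>0$ and $\rho>1$. With $\mathcal N_k=\mathcal Y+\mathcal L_k/\mu_k-\mathcal E_k$, its steps are

$$\begin{aligned}
\mathcal X_{k+1}&\in\arg\min_{\mathcal X}\ \mathrm{Sep}(\mathcal X)+\tfrac{\mu_k}2\|\mathcal X-\mathcal N_k\|_F^2,\\
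\mathcal E_{k+1}&=\arg\min_{\mathcal E}\ \lambda\|\mathcal E\|_1+\tfrac{\mu_k}2\|\mathcal Y+\mathcal L_k/\mu_k-\mathcal X_{k+1}-\mathcal E\|_F^2,\\
\mathcal L_{k+1}&=\mathcal L_k+\mu_k(\mathcal Y-\mathcal X_{k+1}-\mathcal E_{k+1}).
\end{aligned}$$

A feasible pair is *stationary* if $\partial\,\mathrm{Sep}(\mathcal X)$ meets $\lambda\partial\|\mathcal E\|_1$, where $\partial$ denotes the limiting subdifferential.

**Theorem 1** *The whole sequence $(\mathcal X_k,\mathcal E_k)$ converges to a feasible pair of (1). If $\mu_k(\mathcal E_{k+1}-\mathcal E_k)\to0$, this pair is stationary.*

*Proof* Optimality in the second step gives $\mathcal L_{k+1}\in\lambda\partial\|\mathcal E_{k+1}\|_1$, so $\|\mathcal L_{k+1}\|_F\le\lambda\sqrt N$. By Lemma 1, $\mathrm{Sep}$ is $K$-Lipschitz in $\|\cdot\|_F$ for some $K$. Comparing $\mathcal X_{k+1}$ with $\mathcal N_k$ in the first step shows that $\mathcal G_{k+1}=\mu_k(\mathcal N_k-\mathcal X_{k+1})$ satisfies $\|\mathcal G_{k+1}\|_F\le2K$. Hence the increments

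$$\mathcal E_{k+1}-\mathcal E_k=(\mathcal G_{k+1}-\mathcal L_{k+1})/\mu_k \tag{8}$$

are absolutely summable. Also $\mathcal Y-\mathcal X_{k+1}-\mathcal E_{k+1}=(\mathcal L_{k+1}-\mathcal L_k)/\mu_k\to0$. This proves the first assertion.

Under the additional hypothesis, (8) shows that $\mathcal G_{k+1}\in\partial\,\mathrm{Sep}(\mathcal X_{k+1})$ and $\mathcal L_{k+1}$ have a common limit along a subsequence. Both subdifferentials have closed graphs, so the limit pair is stationary. □

Theorem 6 of Liu et al. asserts stationarity without the additional hypothesis. Its proof replaces $\mathcal E_k$ by $\mathcal E_{k+1}$ between their Eqs. (79) and (80). The following result, proved in Sect. 8.1, shows that the assertion is false in general.

**Proposition 1** *If $n_3=1$, $\vartheta_1=1$ and $\omega_1>\lambda\sqrt{n_1n_2}$, then (1) has no stationary pair.*

## 6 Recovery Guarantee

Let $\mathcal Y=\mathcal X_0+\mathcal E_0$, with $\mathcal E_0$ as in Sect. 4.3. A feasible perturbation changes the objective by

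$$\Delta(\mathcal H)=\mathrm{Sep}(\mathcal X_0+\mathcal H)-\mathrm{Sep}(\mathcal X_0)+\lambda\big(\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\big).$$

**Definition 2 (Asymptotic Unique Solution** (Liu et al., 2024)**)** The pair $(\mathcal X_0,\mathcal E_0)$ is an *$(\varepsilon,\delta)$-asymptotic unique solution* in a given norm if $\Delta(\mathcal H)>-\delta$ for all nonzero $\mathcal H$ in the ball of radius $\varepsilon$ of that norm.

Our results hold for both open and closed balls. As in Liu et al., we always take

$$\delta=\varepsilon\Big(3a+\frac1{n_3\sqrt n}\Big).$$

**Definition 3 (Tensor Incoherence** (Lu et al., 2020)**)** Let $\mathcal X_0$ have tubal rank $r_0\ge1$ and skinny t-SVD $\mathcal U*\mathcal S*\mathcal V^*$. Here products and adjoints act on each Fourier slice, and the Fourier slices of $\mathcal U$ and $\mathcal V$ have $r_0$ orthonormal columns. We call $\mathcal X_0$ *$\mu$-incoherent* if, for all $i$ and $j$,

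$$\|\mathcal U(i,:,:)\|_F^2\le\frac{\mu r_0}{n_1n_3},\qquad\|\mathcal V(j,:,:)\|_F^2\le\frac{\mu r_0}{n_2n_3},\qquad\|\mathcal U*\mathcal V^*\|_\infty^2\le\frac{\mu r_0}{n_1n_2n_3^2}.$$

Liu et al. write $r$ for both $r_0$ and the separation parameter. We allow the two to differ. Their Theorem 7 assumes that $\mathcal X_0$ is $\mu$-incoherent and that

$$r_0\le\frac{C_1\min\{n_1,n_2\}\,n_3}{\mu\log^2(nn_3)},\qquad m\le C_2N, \tag{9}$$

where $C_1,C_2>0$ depend only on $\vartheta_{\max}$ and $\omega_{\max}$. It concludes that Definition 2 is satisfied with probability at least $1-q_1(nn_3)^{-q_2}$, for universal $q_1,q_2>0$.

The norm in their statement is $\|\cdot\|_*$. However, their Eqs. (121)–(124) bound a sum of singular values over all Fourier slices by $\varepsilon$, which corresponds to the ball of $\|\cdot\|_\Sigma$. We treat both norms.

**Theorem 2 (Recovery Theorem)** *In each of the following cases, with probability at least $1-e^{-n}/n_3$, the pair $(\mathcal X_0,\mathcal E_0)$ is an $(\varepsilon,\delta)$-asymptotic unique solution for every $\varepsilon>0$.*

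*(i) The norm is $\|\cdot\|_\Sigma$, the tensor $\mathcal X_0$ is arbitrary, and $m\le c(a)N$.*

*(ii) The norm is $\|\cdot\|_*$, the number $\gamma=3a-n_3\vartheta_{\max}w(\mathcal X_0)$ is positive, $\mathcal X_0$ is $\mu$-incoherent, and (9) holds with $C_1=1$ and $C_2=c(\gamma/2)$.*

*Proof* Take $\eta=a$ in case (i) and $\eta=\gamma/2$ in case (ii). On the event of Lemma 2, Lemma 1 and (6) give

$$\Delta(\mathcal H)\ge-\big(n_3\vartheta_{\max}w(\mathcal X_0)+\eta\kappa\big)\|\mathcal H\|_*\qquad\text{for all }\mathcal H. \tag{10}$$

In case (i), we have $\kappa\le n_3$. Thus $\Delta(\mathcal H)\ge-2a\|\mathcal H\|_\Sigma\ge-2a\varepsilon>-\delta$.

In case (ii), sum the first incoherence inequality over $i$. Since $\|\mathcal U\|_F^2=r_0$, this gives $\mu\ge n_3$. Then (9) gives $\log^2(nn_3)\le n$, so $\kappa\le2$. Thus $\Delta(\mathcal H)\ge-3a\|\mathcal H\|_*\ge-3a\varepsilon>-\delta$. □

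**Remark 1** Case (i) is the full Recovery Theorem in the norm used in its original proof, with $q_1=q_2=1$ and $C_2=c(\vartheta_{\max}\omega_{\max})$. Equivalently, the printed statement holds for all weights once $\delta$ is multiplied by $n_3$.

**Remark 2** If $n_3w(\mathcal X_0)\le2\omega_{\max}$, then $\gamma\ge a$. Since $c$ is nondecreasing, case (ii) gives the statement exactly as printed, with $C_1=1$ and $C_2=c(a/2)$. This covers all weights when $n_3\le2$. When $r_0\le r$, it also covers the experimental weights $\omega=0.7$, $\omega_1=10^{-5}$ of Liu et al. for all $n_3\le140000$.

For $r_0=r$, the condition $\gamma>0$ reads $n_3\omega_1<3\omega_{\max}$. The next result, proved in Sect. 8.2, shows that this condition cannot be relaxed and that taking $\varepsilon$ small does not rescue the printed statement.

**Proposition 2** *Use the norm $\|\cdot\|_*$ and fix any $C_1,C_2>0$. In each setting below there are arbitrarily large incoherent instances with $r_0=r$ that satisfy (9) and violate Definition 2 for every support.*

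*(i) The slice weights are equal, $n_3\omega_1\ge3\omega_{\max}$, and $\varepsilon>0$ is prescribed.*

*(ii) All weights equal $1$, $n_3=4$ and $r=1$. Here a single $\mathcal X_0$ of each size works for every $\mathcal E_0$ and every $\varepsilon>0$.*

## 7 Conclusion and Discussion

### 7.1 Conclusion

Once its normalization is corrected, the CCSVS Recovery Theorem follows from a Lipschitz bound and the centered subgradient (5). The same Lipschitz bound gives convergence of the iterates.

### 7.2 Discussion

Theorem 2(i) holds for every $\mathcal X_0$, including tensors of full rank. Asymptotic uniqueness with this $\delta$ therefore does not imply that the decomposition is identifiable, which explains why no full dual certificate is needed. Neither the original theorem nor ours asserts exact recovery. We have not optimized the constant $c(\eta)$.

## 8 Appendix

### 8.1 The Proof of Proposition 1

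*Proof* Let $\mathbf u,\mathbf v$ be a top singular pair of a real matrix $\mathbf X$, or any unit vectors if $\mathbf X=0$. For $t\ge0$,

$$\mathrm{Sep}(\mathbf X+t\mathbf u\mathbf v^T)=\mathrm{Sep}(\mathbf X)-\omega_1t.$$

Every Fréchet subgradient $\mathbf G$ at $\mathbf X$ thus satisfies $\langle\mathbf G,\mathbf u\mathbf v^T\rangle\le-\omega_1$, and so $\|\mathbf G\|_F\ge\omega_1$. This bound passes to limiting subgradients. Every element of $\lambda\partial\|\mathbf E\|_1$ has Frobenius norm at most $\lambda\sqrt{n_1n_2}<\omega_1$, so the two sets are disjoint. □

### 8.2 The Proof of Proposition 2

*Proof* Let $n_1=n_2=n$ be a multiple of $r$, and split $\{1,\dots,n\}$ into $r$ equal blocks. Let the first frontal slice of $\mathcal U=\mathcal V$ have the normalized block indicators as its columns, and let the other slices be zero. Then $\|\mathcal U(i,:,:)\|_F^2=\|\mathcal U*\mathcal V^*\|_\infty=r/n$. Any tensor of tubal rank $r$ with these factors is therefore incoherent with $\mu=rn_3^2$, and it satisfies the rank bound in (9) for large $n$.

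(i) Take $\mathcal X_0=\beta\,\mathcal U*\mathcal V^*$ with $\beta>0$. Take $m=1$, which satisfies (9) for large $n$. Let $\mathcal D$ be the indicator tensor of the support, and put $\mathcal E_0=\varepsilon\mathcal D$ and $\mathcal H=t\mathcal D$ with $0<t<\varepsilon$.

Each Fourier slice of $\mathcal D$ has one nonzero entry, of modulus $1$. Hence $\|\mathcal H\|_*=t$ and $\mathrm{Sep}(\mathcal H)=-n_3\vartheta_{\max}\omega_1t$. As $\beta\to0$ and $t\to\varepsilon$,

$$\Delta(\mathcal H)\to-(n_3\vartheta_{\max}\omega_1+\lambda)\varepsilon\le-(3a+\lambda)\varepsilon<-\delta .$$

The last inequality holds because the hypothesis forces $n_3\ge3$, so that $\lambda>1/(n_3\sqrt n)$. There are finitely many supports, so one choice of $\beta$ and $t$ works for all of them.

(ii) Let $\mathcal X_0$ be the all-ones tensor. It has the factors above with $r=1$, and only its first Fourier slice is nonzero. Let $\mathcal H$ vanish except for the tube

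$$\mathcal H(1,1,:)=\tfrac t3(3,-1,-1,-1),\qquad t>0,$$

whose Fourier transform is $\frac{4t}3(0,1,1,1)$. Then $\|\mathcal H\|_*=t$, $\|\mathcal H\|_1=2t$ and $\mathrm{Sep}(\mathcal X_0+\mathcal H)-\mathrm{Sep}(\mathcal X_0)=-4t$. Since $\lambda=1/(2\sqrt n)$, for every $\mathcal E_0$ we have

$$\Delta(\mathcal H)\le-\Big(4-\frac1{\sqrt n}\Big)t,\qquad\text{whereas}\qquad\delta=\Big(3+\frac1{4\sqrt n}\Big)\varepsilon .$$

For $n\ge2$ and $t<\varepsilon$ close to $\varepsilon$, this gives $\Delta(\mathcal H)<-\delta$. □

## References

Candès, E. J., Li, X., Ma, Y., & Wright, J. (2011). Robust principal component analysis? *Journal of the ACM, 58*(3).

Candès, E. J., & Recht, B. (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics, 9*(6), 717–772.

Chan, S. H., Wang, X., & Elgendy, O. A. (2017). Plug-and-play ADMM for image restoration: Fixed-point convergence and applications. *IEEE Transactions on Computational Imaging, 3*(1), 84–98.

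Gong, P., Lai, L., & Ma, J. (2026). Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory, 57*(3), 1548–1566.

Kearns, M., & Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

Lin, Z., Chen, M., & Ma, Y. (2010). The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.

Liu, Y., Du, B., Chen, Y., Zhang, L., Gong, M., & Tao, D. (2024). Convex–concave tensor robust principal component analysis. *International Journal of Computer Vision, 132*, 1721–1747.

Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., & Yan, S. (2020). Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 42*(4), 925–938.

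Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics, 11*(1), 50–59.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wright, J., Ganesh, A., Rao, S., & Ma, Y. (2009). Robust principal component analysis: Exact recovery of corrupted low-rank matrices. arXiv:0905.0233.

Zheng, H., Lou, Y., Tian, G., & Wang, C. (2025). Tensor robust principal component analysis via the tensor nuclear over Frobenius norm. arXiv:2505.04063.
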